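# Viscosity methods for equilibrium problems in Hilbert spaces: a criterion for stable convergence with condensing mappings, and the sharp Lipschitz bound 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity method for a common solution of a monotone equilibrium problem and a nonexpansive fixed point problem, with slowly varying weights and resolvent parameters bounded away from zero. The usual contraction is replaced by a continuous condensing mapping that satisfies a growth bound. The method converges strongly to a given solution, for all vanishing errors in this mapping, if and only if that solution is the only bounded entire trajectory of an averaged variational inequality. In dimension at least two, a continuous mapping for which the method converges on every problem must be 3-Lipschitz, and the constant 3 is best possible.

**Key words:** equilibrium problem, viscosity approximation, nonexpansive mapping, condensing mapping, averaging

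## 1. Introduction and preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\phi:C\times C\to\mathbb R$. The equilibrium problem asks for $x_*\in C$ with
$$\phi(x_*,y)\ge 0,\quad\forall y\in C.\tag{1.1}$$
Its solution set is written $EP(\phi)$. Special cases include minimization, where $\phi(x,y)=h(y)-h(x)$, and variational inequalities, where $\phi(x,y)=\langle Bx,y-x\rangle$. Saddle point and Nash problems also have this form [3].

Let $T:C\to H$ be nonexpansive, with fixed point set $F(T)$. We look for a point of $\Omega=F(T)\cap EP(\phi)$.

Takahashi and Takahashi [15] treated this problem by the viscosity method of Moudafi [8] and Xu [17]. Our starting point is [10, Theorem 2.1]. It proves strong convergence of the scheme (2.1) below, without errors, when the viscosity mapping $f$ is a contraction and
$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\frac{\alpha_n}{\alpha_{n+1}}\to1,\quad\inf r_n>0,\quad\sum|r_{n+1}-r_n|<\infty.$$
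Suzuki [14] extended viscosity theorems to Meir–Keeler contractions. Nonexpansive viscosity mappings occur in hierarchical schemes that also contain a contraction [5, 9]. Recently Sulaver [13] found sharp conditions allowing $r_n\to0$ when $f$ is a contraction and $T$ is strongly quasi-nonexpansive. We do not treat vanishing $r_n$.

The aim of this paper is to replace the contractive hypothesis by a necessary and sufficient condition. Theorem 2.1 does so for each individual problem, for convergence that is stable under vanishing errors, among continuous condensing mappings with the growth bound (1.2). If $\dim H<\infty$ and $C$ is bounded, this class consists of all continuous mappings. Theorem 2.2 recovers [10, Theorem 2.1] without the condition $\sum|r_{n+1}-r_n|<\infty$. Theorem 2.3 shows that a mapping of this class works for all problems once it works for isometries of compact convex sets. Theorem 2.4 shows that, if $\dim H\ge2$, the Lipschitz constants of the continuous mappings that work for all problems have supremum exactly 3.

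Several classical ideas enter the proofs.

- The passage to a differential equation follows the averaging method of Krylov and Bogolyubov and the asymptotic pseudotrajectories of Benaïm and Hirsch [2].
- Lemma 1.3 adapts the description of compact limit sets by Dafermos and Slemrod [7].
- Lemma 1.4 combines the ergodic argument of Baillon [1] and Takahashi [16] with the lemmas of Wiener and van der Corput, as in the Koopman–von Neumann decomposition.
- Banach limits were applied to Halpern's iteration in [12]. Comparison with a sequence having a prescribed anchor appears in [14].

We now fix the notation. The metric projection onto a closed convex set $D$ is $P_D$. We always suppose that $\Omega\ne\emptyset$ and that $\phi$ has the following properties:

(A1) $\phi(x,x)=0$ for $x\in C$;

(A2) $\phi(x,y)+\phi(y,x)\le0$ for $x,y\in C$;

(A3) $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$ for $x,y,z\in C$;

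(A4) $\phi(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.

Such a triple $(C,\phi,T)$ is called a *problem*. The scheme commutes with translations of the coordinates, so, except in Theorem 2.4, **we place the origin at a point of $\Omega$**.

For a bounded set $B\subset H$, let $\chi(B)$ be the infimum of all $\delta$ such that finitely many balls of radius $\delta$ cover $B$. Recall that $\chi(\overline{\rm co}\,B)=\chi(B)$. A mapping $f:H\to H$ is *condensing* if it is bounded on bounded sets and $\chi(f(B))<\chi(B)$ whenever $\chi(B)>0$. An example is the sum of a contraction and a compact mapping. Our growth bound is
$$\|f(x)\|\le\kappa\|x\|+c,\quad\forall x\in C,\qquad\text{for some }\kappa\in[0,1),\ c\ge0.\tag{1.2}$$
For condensing $f$ it is automatic when $C$ is bounded. If $f$ is continuous, condensing and satisfies (1.2), then $P_\Omega f$ has a fixed point, by Sadovskii's theorem [11] applied to the intersection of $\Omega$ with a large ball.

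**Lemma 1.1** [3, 6]. *For $r>0$ and $x\in H$ there is exactly one $u=T_rx\in C$ with*
$$\phi(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.$$
*The mapping $T_r$ is firmly nonexpansive, and $F(T_r)=EP(\phi)$ is closed and convex. A point $w\in C$ belongs to $EP(\phi)$ if and only if $\phi(y,w)\le0$ for all $y\in C$.*

Given a nonempty closed convex set $K$ and a bounded measurable function $\beta$, a *solution with forcing $\beta$* is a locally absolutely continuous $K$-valued function $z$ such that, for almost all $t$,
$$\langle\beta(t)-z(t)-\dot z(t),\,v-z(t)\rangle\le0,\quad\forall v\in K.\tag{1.3}$$

**Lemma 1.2** [4, Chapter III]. *For every initial point in $K$ there is a unique forward solution of (1.3). It satisfies $\|\dot z\|\le\|\beta-z\|$ almost everywhere. Two solutions with forcings $\beta,\beta'$ satisfy, for $s\le t$,*
$$\|z(t)-z'(t)\|\le e^{s-t}\|z(s)-z'(s)\|+\int_s^te^{\sigma-t}\|\beta(\sigma)-\beta'(\sigma)\|\,d\sigma.\tag{1.4}$$

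From now on, $K_0$ is the union of all compact sets $A\subset EP(\phi)$ with $T(A)=A$, and $K$ is its closure. Thus $\Omega\subset K\subset EP(\phi)$.

**Lemma 1.3.** *The set $K$ is convex. There is an orthogonal operator $U$ on $H$ such that $U=T$ on $K$, $U=I$ on $K^\perp$, $U(K)=K$, and every orbit $\{U^nx:n\in\mathbb Z\}$ is relatively compact.*

**Proof.** A nonexpansive surjection of a compact metric space is an isometry, and the family of sets $A$ is closed under finite unions. Hence $T$ is an isometry of $K_0$ onto itself. Since $T0=0$, it preserves inner products there, so it extends to an orthogonal operator on $\overline{\rm span}\,K_0$. Extend it by the identity on $K^\perp$ to obtain $U$. The vectors with relatively compact orbits form a closed subspace containing $K_0$ and $K^\perp$, which is therefore $H$.

Let $v$ lie on a segment with endpoints $x,y\in K_0$. Then $v\in EP(\phi)$. Since $\|Tx-Ty\|=\|x-y\|$, strict convexity gives $Tv=Uv$. The same holds for each $U^nv$, so the closure of the orbit of $v$ is one of the sets $A$. Thus $K_0$ is convex. □

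The closure $G$ of $\{U^n:n\in\mathbb Z\}$ in the strong operator topology is a compact abelian group. It preserves $K$, and $\chi(GB)=\chi(B)$ for bounded $B$. For continuous $f:H\to H$, define the *averaged mapping* by means of the Haar measure of $G$:
$$\bar f(z)=\lim_{N\to\infty}\frac1N\sum_{k=0}^{N-1}U^{-k-1}f(U^kz)=U^{-1}\int_Gg^{-1}f(gz)\,dg.\tag{1.5}$$
It is continuous and commutes with $G$. The *averaged inequality* is
$$z(t)\in K,\qquad\langle\bar f(z(t))-z(t)-\dot z(t),\,v-z(t)\rangle\le0,\quad\forall v\in K.\tag{1.6}$$
A solution defined on all of $\mathbb R$ is called *entire*. For $z\in K$, the vector $\bar f(z)-z$ is the mean of $U^{-k-1}(f(T^kz)-T^{k+1}z)$, so (1.6) does not depend on the choice of origin.

If $v\in K$, then $\bar v=\int_Ggv\,dg$ belongs to $\Omega$, and $\bar v=v$ for $v\in\Omega$. For $p\in\Omega$ we have $\langle\bar f(p)-p,v-p\rangle=\langle f(p)-p,\bar v-p\rangle$. Therefore
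$$\text{the constant }p\in\Omega\text{ solves (1.6)}\iff p=P_\Omega f(p).\tag{1.7}$$

A Banach limit $\mathsf M$ acts on bounded sequences in $H$ by $\langle\mathsf M(v_n),a\rangle=\mathsf M\langle v_n,a\rangle$. We write $\mathsf M_n$ when the variable needs to be shown. By uniqueness of Haar measure, $\mathsf M(U^{-n-1}f(U^nz))=\bar f(z)$.

**Lemma 1.4.** *Let $\{x_n\}$ be bounded, let $u_n=T_{r_n}x_n$ with $\inf r_n>0$, and suppose that $x_{n+1}-Tu_n\to0$. Then, for every Banach limit $\mathsf M$:*

(1) *$\mathsf M(\langle u_n,a\rangle^2)=0$ for all $a\in K^\perp$;*

(2) *$\mathsf M(U^{-n}u_n)\in K$.*

**Proof.** Both assertions define weak\* closed convex sets of Banach limits. By the Krein–Milman theorem, we may assume that $\mathsf M$ is extreme. For bounded real sequences, write $g_n\simeq h_n$ if $\mathsf M|g_n-h_n|=0$.

We first note that
$$g_{n+1}\le g_n+\varepsilon_n\ \text{ and }\ \varepsilon_n\simeq0\quad\Longrightarrow\quad g_n\simeq\mathsf Mg.\tag{1.8}$$
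Indeed, $\mathsf M(g_{n+1}-g_n)=0$ gives $g_{n+1}\simeq g_n$. After an affine change we may assume $\frac13\le g_n\le\frac23$. Then $h\mapsto\mathsf M(gh)/\mathsf Mg$ and its analogue for $1-g$ are Banach limits, and $\mathsf M$ is a proper convex combination of them. Hence $\mathsf M(g^2)=(\mathsf Mg)^2$, which proves (1.8).

Firm nonexpansiveness gives
$$\|u_{n+1}\|^2+\|x_{n+1}-u_{n+1}\|^2\le\|x_{n+1}\|^2\le\|u_n\|^2+o(1).$$
Thus $\|x_n-u_n\|\simeq0$ and $\|u_{n+1}-Tu_n\|\simeq0$. So (1.8) applies to $\|u_n\|$, to $\|u_{n+l}-u_n\|$, and to $\|u_n-U^nz\|$ for $z\in K$. Put $y=\mathsf M(U^{-n}u_n)$. By polarization, there is a bounded sequence of constants $\rho_l$ such that
$$\langle u_n,u_{n+l}\rangle\simeq\rho_l\quad(l\ge0),\qquad\langle U^{-n}u_n-y,z\rangle\simeq0\quad(z\in\overline{\rm span}\,K).\tag{1.9}$$

Call a bounded sequence $q\ge0$ with $\mathsf Mq=1$ a *density*, and set $w_l=\mathsf M_n(q_nu_{n+l})\in C$. For $v\in C$, (A2) gives
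$$\phi(v,u_n)\le r_n^{-1}\langle v-u_n,u_n-x_n\rangle\simeq0.$$
Every continuous affine minorant of $\phi(v,\cdot)$ is therefore nonpositive at $w_l$. By (A4) and Lemma 1.1, $w_l\in EP(\phi)$. Next, square the inequality
$$\|u_{n+l+1}-Tv\|\le\|u_{n+l}-v\|+\|u_{n+l+1}-Tu_{n+l}\|$$
and average it with density $q$. Since $\|u_n\|^2\simeq\rho_0$, we get
$$\|Tv\|^2-2\langle w_{l+1},Tv\rangle\le\|v\|^2-2\langle w_l,v\rangle,\quad\forall v\in C,\ l\ge0.\tag{1.10}$$

Any almost periodic sequence $\{w_l\}\subset EP(\phi)$ satisfying (1.10) lies in $K$. To see this, take $v=w_l$ to obtain
$$\|Tw_l-w_{l+1}\|^2\le\|w_{l+1}\|^2-\|w_l\|^2.$$
The norms are nondecreasing and almost periodic, hence constant, and so $Tw_l=w_{l+1}$. The closure $A$ of the sequence is compact, and recurrence gives $T(A)=A$.

Now let $p$ be an almost periodic density, extended to $\mathbb Z$, and let $q$ be any density. The two sequences
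$$l\mapsto\mathsf M_n(p_nu_{n+l})=\mathsf M_n(p_{n-l}u_n),\qquad l\mapsto\mathsf M_k(p_kw_{k+l})=\mathsf M_k(p_{k-l}w_k)$$
are almost periodic, lie in $EP(\phi)$ and satisfy (1.10). Consequently
$$\mathsf M_n(p_nu_n)\in K,\qquad\mathsf M_k\big(p_k\mathsf M_n(q_nu_{n+k})\big)\in K.\tag{1.11}$$

To prove (1), put $c_n=\langle u_n,a\rangle$ and $\gamma_k=\mathsf M_n(c_nc_{n+|k|})$. Pair the second vector in (1.11) with $a$ and use linearity in $p$ and $q$. This yields $\mathsf M_k(\lambda^{-k}\gamma_k)=0$ whenever $|\lambda|=1$. So the Herglotz measure of the positive definite sequence $\{\gamma_k\}$ has no atoms, and Wiener's lemma gives $L^{-1}\sum_{k=0}^{L-1}|\gamma_k|\to0$. By shift invariance and (1.9),
$$\|\mathsf M(c_nu_n)\|^2\le\mathsf M_n\Big\|\frac1L\sum_{k=0}^{L-1}c_{n+k}u_{n+k}\Big\|^2=\frac1{L^2}\sum_{k,l=0}^{L-1}\gamma_{k-l}\,\rho_{|k-l|}\to0.$$
Hence $\mathsf M(c_n^2)=\langle\mathsf M(c_nu_n),a\rangle=0$.

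By (1), the second relation in (1.9) holds for all $z\in H$. Since $\{U^{-n}z\}$ is totally bounded, it follows that
$$\langle u_n-U^ny,z\rangle=\langle U^{-n}u_n-y,U^{-n}z\rangle\simeq0.$$
Thus $\mathsf M(p_nU^ny)=\mathsf M(p_nu_n)\in K$ for every almost periodic density $p$. The sequence $(\varepsilon-\|U^ny-y\|)^+$ is almost periodic and not identically zero, so its mean is positive. Taking $p$ proportional to it gives ${\rm dist}(y,K)\le\varepsilon$. As $\varepsilon>0$ is arbitrary, (2) follows. □

## 2. Main results

**Theorem 2.1.** *Let $(C,\phi,T)$ be a problem, and let $f:H\to H$ be continuous and condensing and satisfy (1.2). Fix $\{\alpha_n\}\subset(0,1]$ and $\{r_n\}$ such that:*

(i) *$\alpha_n\to0$, $\sum\alpha_n=\infty$, and $|\alpha_{n+1}-\alpha_n|\le o(\alpha_n)+\sigma_n$ for some summable $\sigma_n\ge0$;*

(ii) *$\inf_nr_n>0$.*

*For $x_0\in H$ and a sequence of errors $d_n\to0$ in $H$, define $u_n\in C$ and $x_{n+1}$ by*
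$$\begin{cases}\phi(u_n,y)+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\[4pt]x_{n+1}=\alpha_n\big(f(u_n)+d_n\big)+(1-\alpha_n)Tu_n.\end{cases}\tag{2.1}$$
*Then $\{x_n\}$ is relatively compact in norm, and each of its cluster points lies on a bounded entire solution of (1.6). Moreover, for $x_*\in\Omega$ the following are equivalent:*

(a) *$x_n\to x_*$ strongly, for every $x_0$ and every sequence $d_n\to0$;*

(b) *every bounded entire solution of (1.6) is identically equal to $x_*$.*

*When they hold, $x_*=P_\Omega f(x_*)$.*

**Proof.** By Lemma 1.1, $u_n=T_{r_n}x_n$, so the sequences are well defined. Put $t_n=\sum_{k<n}\alpha_k$. For any sequence $\{v_n\}$, let $v(t)$ be the step function equal to $v_n$ on $[t_n,t_{n+1})$. The argument has six steps.

**(I)** We begin with averages over time windows. Let $s_j\to\infty$, let $J$ be a bounded interval of positive length, and fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Then
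$$\mathsf M_J(g)=\lim_{j\to\mathcal U}\frac1{|J|}\int_Jg(s_j+t)\,dt$$
is a Banach limit. Indeed, by (i), both $\sup\alpha_n$ and $\sum|\alpha_{n+1}-\alpha_n|$, taken over the indices belonging to $s_j+J$, tend to zero. Summation by parts then gives shift invariance.

Suppose that $\{v_n\}$ is relatively compact and that $v(s_j+t)\to z(t)$ for all $t\in J$, where $z$ is continuous. Put $h_n=U^{-n-1}f(U^nv_n)$. We claim that
$$h(s_j+\cdot)\rightharpoonup\bar f(z(\cdot))\quad\text{in }L^2(J;H).\tag{2.2}$$
The mappings $U^{-n-1}fU^n$ are uniformly equicontinuous on each compact set $Q$, because $GQ$ is compact. So, with an arbitrarily small error in $L^2$ for large $j$, we can replace $v(s_j+t)$ first by $z(t)$ and then by a fixed piecewise constant function. For a constant $v$, we have $\mathsf M_{J'}(U^{-n-1}f(U^nv))=\bar f(v)$ for every subinterval $J'$ and every $\mathcal U$. This proves (2.2).

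**(II)** Next we study the scheme with prescribed, relatively compact anchors $\{a_n\}$:
$$u_n=T_{r_n}x_n,\qquad x_{n+1}=\alpha_na_n+(1-\alpha_n)Tu_n.\tag{2.3}$$
Since $\|x_{n+1}\|\le\max\{\|x_n\|,\|a_n\|\}$, these sequences are bounded, and Lemma 1.4 applies. Set
$$y_n=U^{-n}u_n,\qquad b_n=U^{-n-1}a_n.$$
The sequence $\{b_n\}$ is relatively compact. Suppose that $s_j\to\infty$ and $b^j:=b(s_j+\cdot)\rightharpoonup\beta$ in $L^2(0,\tau;H)$. We show that every solution $z$ of (1.3) on $[0,\tau]$ with forcing $\beta$ satisfies
$$\limsup_j\|y(s_j+\tau)-z(\tau)\|\le e^{-\tau}\limsup_j\|y(s_j)-z(0)\|.\tag{2.4}$$

For $v\in K$, the point $U^{n+1}v=TU^nv$ belongs to $EP(\phi)$. Firm nonexpansiveness gives
$$\begin{aligned}\|y_{n+1}-v\|^2&\le\langle x_{n+1}-U^{n+1}v,\,u_{n+1}-U^{n+1}v\rangle\\&\le(1-\alpha_n)\|y_n-v\|\,\|y_{n+1}-v\|+\alpha_n\langle b_n-v,y_{n+1}-v\rangle.\end{aligned}$$
Hence
$$\|y_{n+1}-v\|^2\le e^{-2\alpha_n}\|y_n-v\|^2+2\alpha_n\langle b_n-v,y_{n+1}-v\rangle.\tag{2.5}$$

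The function $z$ is Lipschitz. Extend it by constants outside $[0,\tau]$ and, for fixed $j$, put $z_n=z(t_n-s_j)$. Use (2.5) with $v=z_n$, together with
$$\|y_{n+1}-z_{n+1}\|^2=\|y_{n+1}-z_n\|^2-2\langle z_{n+1}-z_n,y_{n+1}-z_n\rangle+O(\alpha_n^2).$$
We obtain
$$\|y_{n+1}-z_{n+1}\|^2\le e^{-2\alpha_n}\|y_n-z_n\|^2+2\int_{t_n-s_j}^{t_{n+1}-s_j}\langle b_n-z-\dot z,\,y_{n+1}-z\rangle\,dt+O(\alpha_n^2).$$
Let $y^j(t)=y_{n+1}$ for $s_j+t\in[t_n,t_{n+1})$. Iterating over the window gives, as $j\to\infty$,
$$\|y(s_j+\tau)-z(\tau)\|^2\le e^{-2\tau}\|y(s_j)-z(0)\|^2+2I_j+o(1),$$
where
$$I_j=\int_0^\tau e^{2(t-\tau)}\langle b^j-z-\dot z,\,y^j-z\rangle\,dt.$$

It remains to prove that $\limsup I_j\le0$. Pass to a subsequence which realizes this upper limit and along which $y^j\rightharpoonup\eta$ in $L^2(0,\tau;H)$. The mean of $\eta$ over an interval $J$ is $\mathsf M_J(y_{n+1})$, which lies in $K$ by Lemma 1.4(2). So $\eta(t)\in K$ almost everywhere.

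For each $v\in H$, the convergence $\langle y^j,v\rangle\to\langle\eta,v\rangle$ is strong in $L^2(0,\tau)$. For $v\in K^\perp$, this follows from Lemma 1.4(1) applied to $\mathsf M_{[0,\tau]}$ with arbitrary $\mathcal U$. For $v\in K$, (2.5) gives
$$\|y_{n+1}-v\|^2\le\|y_n-v\|^2+O(\alpha_n).$$
Thus the uniformly bounded functions $\|y^j-v\|^2$ and $\|y^j\|^2$ have uniformly bounded variation. The same is then true of $\langle y^j,v\rangle$, and Helly's theorem gives strong convergence. The general case follows by linearity and density.

All the $b^j$ take values in one compact set, so they are uniformly approximated by their projections onto finite-dimensional subspaces. We may therefore pass to the limit in the term $\langle b^j,y^j\rangle$, and
$$I_j\to\int_0^\tau e^{2(t-\tau)}\langle\beta-z-\dot z,\,\eta-z\rangle\,dt\le0$$
by (1.3). This proves (2.4).

Given $m_j\to\infty$ and $\tau>0$, take $s_j=t_{m_j}-\tau$, select a subsequence on which $b^j$ converges weakly, and take $z(0)=0$. Along this subsequence,
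$$\limsup_j\|y_{m_j}-z(\tau)\|\le e^{-\tau}\sup_n\|y_n\|.$$
Since $\tau$ is arbitrary, no subsequence of $\{y_n\}$ is uniformly separated, and none stays a positive distance from $K$. Thus, for the scheme (2.3),
$$\{y_n\}\text{ and }\{u_n\}\text{ are relatively compact},\qquad{\rm dist}(y_n,K)={\rm dist}(u_n,K)\to0.\tag{2.6}$$

**(III)** We return to (2.1) and prove compactness. By (1.2),
$$\|x_{n+1}\|\le\big(1-(1-\kappa)\alpha_n\big)\|x_n\|+\alpha_n(c+\|d_n\|),$$
so $\{x_n\}$ and $B=\{u_n\}$ are bounded. Put $a_n=f(u_n)+d_n$, and let $\delta>\chi(\{a_n\})=\chi(f(B))$. Choose $a_n'$ from a finite set with $\|a_n-a_n'\|\le\delta$. Let $x_n',u_n'$ be generated by (2.3) with anchors $a_n'$ and $x_0'=x_0$. Induction gives
$$\|u_n-u_n'\|\le\|x_n-x_n'\|\le\delta.$$
By (2.6), $\{u_n'\}$ is relatively compact, and so $\chi(B)\le\delta$. Hence $\chi(B)\le\chi(f(B))$, which forces $\chi(B)=0$.

It follows that $\{a_n\}$ is relatively compact, and Step (II) applies to (2.1) itself. Since $T=U$ on $K$, (2.6) gives
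$$x_{n+1}-U^{n+1}y_n\to0.\tag{2.7}$$
In particular, $\{x_n\}$ is relatively compact.

**(IV)** We identify the cluster points. Let $y_{m_j}\to q$. By diagonal selection, we may assume that $b(t_{m_j}+\cdot)\rightharpoonup\beta$ in $L^2$ of every bounded interval, and that $y(t_{m_j}-N)\to q_N\in K$ for each $N\in\mathbb N$.

By (2.4), for $t\ge-N$ the vectors $y(t_{m_j}+t)$ converge to the value at $t$ of the solution with forcing $\beta$ that starts from $q_N$ at time $-N$. These solutions therefore fit together into a bounded entire solution $z$ of (1.3) with $z(0)=q$. Since
$$b_n=U^{-n-1}f(U^ny_n)+U^{-n-1}d_n,$$
(2.2) shows that $\beta=\bar f(z)$. So $z$ solves (1.6).

By (2.7), each cluster point of $\{x_n\}$ has the form $gq$, with $q$ as above and $g\in G$. The function $gz$ also solves (1.6). This proves the first assertion of the theorem, and hence (b)⇒(a). It also shows that a bounded entire solution exists. Under (b), the constant $x_*$ is thus a solution, and (1.7) gives $x_*=P_\Omega f(x_*)$.

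**(V)** We show that the range $Z$ of any bounded entire solution $z$ of (1.6) is relatively compact. Put $B=GZ$. By (1.5), $\bar f(Z)\subset\overline{\rm co}\,(Gf(B))$, so $\chi(\bar f(Z))\le\chi(f(B))$. For $\delta>\chi(f(B))$, choose a measurable function $\beta$ with finitely many values such that $\|\beta(t)-\bar f(z(t))\|\le\delta$ on $\mathbb R$.

Fix $\tau>0$. For $s\in\mathbb R$, let $z_s$ solve (1.3) on $[0,\tau]$ with forcing $\beta_s=\beta(s+\cdot)$ and $z_s(0)=0$. By (1.4),
$$\|z(s+\tau)-z_s(\tau)\|\le e^{-\tau}\sup\|z\|+\delta.$$
The functions $z_s$ are uniformly bounded and uniformly Lipschitz. From (1.3) and integration by parts,
$$\|z_s(\tau)-z_{s'}(\tau)\|^2\le2\int_0^\tau\langle\beta_s-\beta_{s'},z_s-z_{s'}\rangle\,dt\le c_\tau\max_{0\le t\le\tau}\Big\|\int_0^t(\beta_s-\beta_{s'})\Big\|,$$
with $c_\tau$ independent of $s,s'$. By the Arzelà–Ascoli theorem, the primitives of the $\beta_s$ form a totally bounded set. Hence so do the points $z_s(\tau)$. Letting $\tau\to\infty$ and $\delta\downarrow\chi(f(B))$, we get $\chi(B)=\chi(Z)\le\chi(f(B))$. Therefore $\chi(Z)=0$.

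**(VI)** Finally we prove (a)⇒(b). Let $z$ be a bounded entire solution of (1.6) that is not identically $x_*$. We construct errors for which (a) fails.

There are $\varepsilon>0$, $q\in K$ and intervals $[p_i,p_i')$ of length at least 1 such that $z(p_i)\to q$, $z(p_i')\to q$, and each interval contains a time at which $\|z-x_*\|\ge\varepsilon$. If $z(t)\to x_*$ as $|t|\to\infty$, take $[-i,i)$ for large $i$. Otherwise, by Step (V), $z$ converges to some $q\ne x_*$ along a monotone sequence of times with gaps at least 1. In that case, use consecutive terms of this sequence as endpoints.

Place these pieces of $z$ end to end to obtain $\zeta:[0,\infty)\to Z$. Its jumps tend to zero. Let $\xi$ solve (1.3) with forcing $\bar f(\zeta)$ and $\xi(0)=\zeta(0)$. By (1.4), $\|\xi-\zeta\|$ is nonincreasing on each piece and is multiplied by at most $e^{-1}$ across it. So $\xi(t)-\zeta(t)\to0$. Consequently $\xi$ is Lipschitz, has relatively compact range, does not converge to $x_*$, and has forcing $\bar f(\xi(t))+o(1)$.

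Run (2.3) from any $x_0$ with $a_n=f(U^n\xi(t_n))$. We claim that
$$y_n-\xi(t_n)\to0.\tag{2.8}$$
Let $m_j\to\infty$, $\tau>0$ and $s_j=t_{m_j}-\tau$. Along a subsequence, $\xi(s_j+\cdot)$ converges uniformly on $[0,\tau]$ to a function $\hat z$. By (1.4), $\hat z$ is a solution with forcing $\bar f(\hat z)$. By (2.2), $b(s_j+\cdot)\rightharpoonup\bar f(\hat z)$. Along this subsequence, (2.4) gives
$$\limsup_j\|y_{m_j}-\xi(t_{m_j})\|\le e^{-\tau}\big(\sup\|y_n\|+\sup\|\xi\|\big).$$
Since $\{m_j\}$ and $\tau$ are arbitrary, (2.8) follows.

Thus $u_n-U^n\xi(t_n)\to0$. Uniform continuity of $f$ on compact sets shows that $d_n:=a_n-f(u_n)\to0$, so our sequence satisfies (2.1). However,
$$\|x_n-x_*\|\ge\|u_n-x_*\|=\|y_n-x_*\|,$$
and the right side does not tend to zero. So (a) fails. □

**Remark.** Condition (b) does not involve $\alpha_n$ or $r_n$. It is sufficient for convergence when $d_n=0$, but its necessity is asserted only when errors are allowed.

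If $T=I$, then $K=EP(\phi)$ and $\bar f=f$. In general the behaviour of $f$ on $\Omega$ does not decide convergence. For example, let $\phi=0$ and $T=-I$ on the unit ball $C$ of $\mathbb R^d$. Then $\Omega=\{0\}$, while $K=C$ and $\bar f(z)=\frac12(f(-z)-f(z))$. Here (b) holds for $f=2I$ and fails for $f=-2I$.

The condensing hypothesis cannot be weakened to $\chi(f(B))\le\chi(B)$. Take $\phi=0$, the unit ball $C$ of $\ell^2$, and the right shift for both $T$ and $f$. Then $K=\{0\}$, so (b) holds, but $x_n=T^nx_0$ does not converge strongly for $0\ne x_0\in C$.

We turn to consequences of Theorem 2.1. The first contains [10, Theorems 2.1–2.3].

**Theorem 2.2.** *Let $f:H\to H$ satisfy*
$$\omega(t):=\sup\{\|f(x)-f(y)\|:\|x-y\|\le t\}<t,\quad\forall t>0,$$
*as every contraction does. For every problem, under (i), (ii) and $d_n\to0$, the sequence (2.1) converges strongly to the unique point $x_*=P_\Omega f(x_*)$.*

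**Proof.** The function $\omega$ is subadditive. Hence $\|f(x)-f(0)\|\le\omega(1)(\|x\|+1)$ and $\chi(f(B))\le\omega(\chi(B))$, so Theorem 2.1 applies. Let $x_*$ be a fixed point of $P_\Omega f$, let $z$ be a bounded entire solution of (1.6), and put $D=\sup\|z-x_*\|$. By (1.5), $\|\bar f(z(t))-\bar f(x_*)\|\le\omega(D)$. Now (1.7) and (1.4), with $s\to-\infty$, give $D\le\omega(D)$. Thus $D=0$ and (b) holds. □

**Theorem 2.3.** *Let $f$ be continuous and condensing, and let (1.2) hold on all of $H$. Suppose that (a) holds, with some $x_*$, for each problem in which $C$ is compact, $\phi=0$, and $T$ is an affine isometry of $C$ onto itself. Then (a) holds, with some $x_*$, for every problem.*

**Proof.** Given a problem, place the origin at a fixed point of $P_\Omega f$. Let $z$ be a bounded entire solution of (1.6), with range $Z$. By Step (V), $C'=\overline{\rm co}\,(GZ\cup\{0\})$ is a compact subset of $K$, and $U(C')=C'$.

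For the problem $(C',0,U|_{C'})$, the set in Lemma 1.3 is $C'$. On $C'$, its averaged mapping has the same component in $\overline{\rm span}\,C'$ as $\bar f$. So both $z$ and the constant $0$ solve its averaged inequality. By (a)⇒(b) for that problem, they coincide. Hence (b), and therefore (a), holds for the given problem. □

**Theorem 2.4.** *Let $\dim H\ge2$.*

(1) *Let $f:H\to H$ be continuous. Suppose that (2.1), with $d_n=0$, converges for every problem, every $x_0$, and all parameters satisfying (i) and (ii). Then*
$$\|f(x)-f(y)\|\le3\|x-y\|,\quad\forall x,y\in H.$$

(2) *For each $L<3$ there is a Lipschitz mapping $f:H\to H$, not $L$-Lipschitz, such that (2.1) converges strongly to $P_\Omega0$ for every problem, every $x_0$, all $d_n\to0$, and all parameters satisfying (i) and (ii).*

**Proof.** (1) Take any point of $H$ as origin. Let $E$ be a line through the origin with $V=-I$, or a plane through the origin with a rotation $V$ of infinite order. Put
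$$\Gamma(v)=\langle f(v),Vv\rangle-\|v\|^2,\quad v\in E.$$
We claim that the mean of $\Gamma$ over each sphere $\|v\|=\delta$ of $E$ is nonpositive.

Suppose it is positive. Then there is a polynomial $\Psi$ on $E$ with
$$\Gamma(v)>\Psi(Vv)-\Psi(v)\tag{2.9}$$
on the sphere. On a line, a linear $\Psi$ does this. On a plane, write $E=\mathbb C$ and $Vv=\lambda v$. By Fejér's theorem, $\Gamma$ exceeds on the circle some finite sum ${\rm Re}\sum_{m\ge1}c_mv^m$, and we take $\Psi(v)={\rm Re}\sum c_mv^m/(\lambda^m-1)$. By continuity, (2.9) holds for $\delta'\le\|v\|\le\delta$, with some $\delta'\in(0,\delta)$.

Take $C=\{v\in E:\|v\|\le\delta\}$, $\phi=0$, $T=V$, $\alpha_n=\theta/(n+1)$ with $0<\theta\le1$, and $x_0\in E$ of norm $\delta$. Then
$$u_{n+1}=P_C\big(Vu_n+\alpha_n(P_Ef(u_n)-Vu_n)\big),\qquad\|u_{n+1}-Vu_n\|\le M_1\alpha_n.$$
Here and below, the constants $M_i$ do not depend on $\theta$. If $\|u_n\|\ge\delta'$ and $\|u_{n+1}\|<\delta$, the projection is inactive, and (2.9) gives
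$$\|u_{n+1}\|^2\ge\|u_n\|^2+2\alpha_n\big(\Psi(u_{n+1})-\Psi(u_n)\big)-M_2\alpha_n^2.$$
Assume $\|u_k\|\ge\delta'$ for all $k<n$, and sum this inequality from the last index $m\le n$ with $\|u_m\|=\delta$. Summation by parts gives $\|u_n\|^2\ge\delta^2-M_3\theta$. For small $\theta$, induction now shows that $\|u_n\|\ge\delta'$ for all $n$. But a limit of $\{u_n\}$ would be fixed by $V$, and hence zero. This contradiction proves the claim.

Given $x,y\in H$, choose a plane $E\cong\mathbb C$ containing $y-x$ and $f(y)-f(x)$, and put $\Phi(v)=P_Ef(x+v)$ for $v\in E$. The claim holds at every centre and for a dense set of rotations. Therefore, for all $v,w\in E$ and $\delta>0$,
$$\langle\Phi(v+w)-\Phi(v-w),w\rangle\ge-2\|w\|^2,\qquad\Big|\frac1{2\pi}\int_0^{2\pi}\Phi(v+\delta e^{it})e^{-it}\,dt\Big|\le\delta.$$
Both inequalities pass to mollifications of $\Phi$. Write the derivative of a mollification at a point as $w\mapsto A_1w+A_2\bar w$, with $A_1,A_2\in\mathbb C$. Letting $w\to0$ and $\delta\to0$ yields
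$${\rm Re}\,A_1-|A_2|\ge-1,\qquad|A_1|\le1.$$
The norm $|A_1|+|A_2|$ of the derivative is thus at most 3. So $\Phi$ is 3-Lipschitz, and $\|f(y)-f(x)\|=\|\Phi(y-x)-\Phi(0)\|\le3\|y-x\|$.

(2) Choose $\kappa\in(0,1)$ with $3\kappa>L$, and $\varepsilon>0$ with $\kappa+16\varepsilon<1$. Define
$$\psi(t)=\min\{(t-1)^+,\varepsilon^2\},\qquad f(x)=\kappa\big(4\psi(\|x\|)-1\big)x.$$
This mapping is Lipschitz. Its right derivative along a ray at the unit sphere has norm $3\kappa>L$. Since $f(B)\subset-\kappa\,{\rm co}(B\cup\{0\})$, it is condensing and satisfies (1.2).

Given a problem, put $p=P_\Omega0$. Let $U$ be the operator of Lemma 1.3 for the origin $p$, so that $T(p+v)=p+Uv$ when $p+v\in K$. For such $v$, write $\rho=\|v\|$, $v_k=U^kv$ and $\bar v=\mathsf M(v_k)$, where $\mathsf M$ is any Banach limit. We shall prove that
$$\mathsf M\langle f(p+v_k)-p,\,v_{k+1}\rangle\le(\kappa+16\varepsilon)\rho^2.\tag{2.10}$$
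Testing (1.6) with the point $p$ then gives
$$\frac{d}{dt}\|z-p\|^2\le-2(1-\kappa-16\varepsilon)\|z-p\|^2.$$
So every bounded entire solution equals $p$, and Theorem 2.1 completes the proof.

Since $p+\bar v\in\Omega$, we have $\langle p,\bar v\rangle\ge0$. Also $f(p)-p=-c_pp$ with $c_p\ge1$. Hence
$$\mathsf M\langle f(p)-p,v_{k+1}\rangle\le-\langle p,\bar v\rangle\le0.\tag{2.11}$$
With $D_k=\psi(\|p+v_k\|)-\psi(\|p\|)$, we have
$$f(p+v_k)-f(p)=-\kappa v_k+4\kappa\psi(\|p+v_k\|)v_k+4\kappa D_kp.\tag{2.12}$$
The middle term has norm at most $4\varepsilon\rho$. Moreover $|D_k|\le\min\{\varepsilon^2,\rho\}$, and $D_k=0$ unless $|\|p\|-1|\le\varepsilon^2+\rho$. If this last inequality fails, or if $\rho\ge\varepsilon$, then $|D_k|\,\|p\|\le3\varepsilon\rho$. In these cases (2.10) follows from (2.11), (2.12) and the Cauchy–Schwarz inequality.

In the remaining case, $\rho<\varepsilon$ and $|\|p\|-1|\le2\varepsilon$. Put
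$$\nu=p/\|p\|,\quad s_k=\langle v_k,\nu\rangle,\quad\bar s=\langle\bar v,\nu\rangle\ge0,\quad h(s)=\psi(\|p\|+s)-\psi(\|p\|).$$
From $0\le\|p+v_k\|-\|p\|-s_k\le\rho^2/(2\|p\|)\le\rho^2$ we get
$$\|D_kp-h(s_k)\nu\|\le2\varepsilon\rho+\rho^2\le3\varepsilon\rho.$$
So the left side of (2.10) is at most
$$-\|p\|\bar s-\kappa\langle v,Uv\rangle+4\kappa\,\mathsf M\big(h(s_k)s_{k+1}\big)+16\varepsilon\rho^2.\tag{2.13}$$

The function $h$ is nondecreasing and 1-Lipschitz, with $h(0)=0$. Since $\theta ab\le\frac14(a+b)^2$ for $0\le\theta\le1$,
$$\begin{aligned}h(s_k)s_{k+1}&=h(s_k)\bar s+h(\bar s)(s_{k+1}-\bar s)+\big(h(s_k)-h(\bar s)\big)(s_{k+1}-\bar s)\\&\le\rho\bar s+h(\bar s)(s_{k+1}-\bar s)+\tfrac14\langle U^kw,\nu\rangle^2,\end{aligned}$$
where $w=v+Uv-2\bar v$. The middle term has mean zero.

The operator $U$ has discrete spectrum, because its orbits are relatively compact, and $w$ is orthogonal to $\ker(U-I)$ and $\ker(U+I)$. Thus $w=\sum w_i$, where the $w_i$ lie in mutually orthogonal planes $E_i$ on which $U$ rotates through distinct angles in $(0,\pi)$. Therefore
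$$\mathsf M\big(\langle U^kw,\nu\rangle^2\big)=\frac12\sum_i\|w_i\|^2\|P_{E_i}\nu\|^2\le\frac12\|w\|^2\le\frac12\|v+Uv\|^2=\rho^2+\langle v,Uv\rangle.$$
So (2.13) is at most $(4\kappa\rho-\|p\|)\bar s+(\kappa+16\varepsilon)\rho^2$. Since $4\kappa\rho<\frac14<\|p\|$, this proves (2.10). □
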